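# Distributed Nash Equilibrium Seeking via Exact Convex Reformulation of Strongly Monotone Lipschitz Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Nash equilibrium seeking over a network can be turned into distributed convex optimization. The games have compact convex action sets and a strongly monotone Lipschitz pseudo-gradient, with constants known to the players. We show that each player can build, from its own cost and without communication, a smooth strongly convex function such that the first coordinates of the minimizer of the sum are exactly the Nash equilibrium. The dimension and condition number of these functions are polynomial in the number of action variables and in the logarithm of the condition number of the game. Their gradients can be approximated with polynomially many operations and oracle calls. Standard inexact ADMM applied to them converges linearly on every connected graph and for every penalty. More generally, a class of games has such a reformulation, of some finite size, if and only if a deterministic protocol with bounded messages approaches its equilibria at a uniform linear rate. We also prove that, for games of condition number 9, no finite-dimensional monotone reformulation has a primal-dual solution determined by the costs near the equilibrium. The polynomials have high degree, so the results are structural rather than practical.

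## 1. Introduction

A large theory of algorithms is available for the problem

$$
\min_{z\in\mathbb R^m}\ \sum_{i=1}^N f_i(z), \tag{1}
$$

where agent $i$ of a network holds a smooth strongly convex function $f_i$. In a game, player $i$ instead minimizes a cost $J_i$ over its own action only, and the target is a Nash equilibrium (NE). Algorithms for (1) have been adapted to games one at a time, each with a new analysis.

Salehisadaghiani and Pavel (2016) proposed to rewrite a game in consensus form, so that it inherits the benefits of the alternating direction method of multipliers (ADMM). Their proof assumes that the pseudo-gradient, evaluated at the players' estimates, is cocoercive with respect to the true actions. Applying this assumption to two profiles of estimates with the same true actions shows that no player's partial gradient depends on the other players. This leaves open whether a coupled game can be written in the form (1) at all. Three obstacles stand in the way:

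- The pseudo-gradient of a game is in general not a gradient.
- Monotonicity is a joint property of all the costs, whereas each $f_i$ must be convex by itself and be built from $J_i$ alone.
- The costs range over an infinite-dimensional family, whereas $m$ must be finite and the NE must be recovered exactly.

***Related Works.*** The failure of monotonicity in the space of estimates is discussed by Pavel (2020) and Bianchi and Grammatico (2022). The usual remedy is a consensus term whose gain is tied to the graph and the game. It restores monotonicity only relative to the solution (Salehisadaghiani et al., 2019; Pavel, 2020; Bianchi et al., 2022). Tatarenko et al. (2021) obtain a strongly monotone augmented mapping for a restricted subclass of games. Tatarenko and Nedić (2025) prove faster rates by a direct analysis.

Other convex descriptions of an NE do not have the form (1). The dual gap function (Facchinei and Pang, 2003) involves all the costs jointly. Correlated equilibria are defined by one convex constraint set per player and reduce to the NE in strictly monotone games (Ui, 2008), but they live in a space of measures. Li and Marden (2013) go in the opposite direction, from optimization to games. To our knowledge, no exact finite-dimensional reformulation (1) was known for general strongly monotone games.

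Our construction borrows several tools. Turning protocols into convex programs goes back to Yannakakis (1991), with size exponential in the number of bits. Our chain of links imitates the tridiagonal quadratic of Nesterov (2004), which Arjevani and Shamir (2015) split between agents. Each link modifies the function of Fitzpatrick (1988) and is smoothed as in convex interpolation (Taylor et al., 2017). The code vectors are those of DeVore (2007), and coordinates are reused across scales as in Assouad (1983).

***Contributions.*** First, we characterize the classes of games that can be written in the form (1) with uniform constants. They are exactly those solved at a uniform linear rate by a deterministic protocol with bounded messages (Theorem 1). The condition number in (1) corresponds to the square of the number of turns that halve the error, up to factors depending on $N$.

Second, we obtain an exact reformulation of polynomial size for all strongly monotone Lipschitz games with known constants and compact convex action sets (Theorem 2). Its gradients can be approximated efficiently (Theorem 3). Every algorithm for (1) thus becomes an NE seeking algorithm for these games, with its convergence theorem unchanged.

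Third, we show that finitely many copies, multipliers, gradient trackers or moments cannot achieve this once the condition number is at least 9. The solution must store information about the costs away from the NE (Theorem 4).

Section 2 sets up the problem and Section 3 gives the construction. Section 4 proves its correctness and Section 5 treats its evaluation. Section 6 contains the negative results, and Section 7 concludes.

## 2. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. We use the following notation:

- $\Omega_i\subset\mathbb R^{n_i}$: action set of player $i$, with $n=\sum_i n_i$,
- $\Omega=\prod_i\Omega_i$: joint action set, with Euclidean projection $\Pi_\Omega$,
- $J_i:\Omega\to\mathbb R$: cost of player $i$,
- $F(x)=[\nabla_iJ_i(x)]_{i\in V}$: pseudo-gradient,
- $N_i$: neighbors of player $i$ in the communication graph $G_C$.

**Definition 1.** A point $x\in\Omega$ is a $\delta$-NE if $J_i(x)\le J_i(y_i,x_{-i})+\delta$ for all $i\in V$ and $y_i\in\Omega_i$. An NE is a $0$-NE.

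**Assumption 1.** $G_C$ is undirected and connected.

**Assumption 2.** Each $\Omega_i$ is nonempty, compact and convex, and $\|x\|\le R$ on $\Omega$. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$.

**Assumption 3.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$. We write $\kappa=L/\mu$.

Let $\mathcal C(\mu,L)$ be the class of games on $\Omega$ that satisfy Assumptions 2 and 3. Each has a unique NE. More generally, we consider any class $\mathcal C$ of games on $\Omega$ with a target point $x^*\in\mathbb R^n$ assigned to each game. The class and the assignment rule are public, and $J_i$ is known only to player $i$.

**Definition 2.** An *$(m,K,B)$-reformulation* of $\mathcal C$, with $m\ge n$ and $K\ge2$, is a rule that assigns to each pair $(i,J_i)$ a function $f_i:\mathbb R^m\to\mathbb R$ such that:

1. $f_i$ is $1/K$-strongly convex, $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i(0)\|\le B$;
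2. for each game in $\mathcal C$, the first $n$ coordinates of the minimizer of (1) equal $x^*$.

In particular, a point within $\delta$ of the minimizer gives $x^*$ within $\delta$.

**Definition 3.** Let $T\ge N$ and $b\ge1$ be integers, and consider words $v$ over the alphabet $\{0,1\}^b$. Put $i(t)=1+(t\bmod N)$. A *$(T,b,D)$-protocol* for $\mathcal C$ specifies for every word $v$:

- a symbol $a(v)$, which depends only on $v$ and the cost of player $i(|v|)$,
- a public estimate $\xi(v)\in\mathbb R^n$, with $\xi(\emptyset)=0$.

For each game in $\mathcal C$, the transcripts $v_0=\emptyset$, $v_{t+1}=v_t\,a(v_t)$ must satisfy

$$
\|\xi(v_t)-x^*\|\le D\,2^{-t/T}\qquad\forall t\ge0. \tag{2}
$$

To *announce* a vector in $\mathbb R^j$ of norm at most $\rho$, with accuracy $\rho'\le\rho$, a player names a nearest point of a public grid in $[-\rho,\rho]^j$. This takes $O(j\log(2j\rho/\rho'))$ bits. Symbols that name no grid point are read as zero, so the protocols below are defined on all words.

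Our goal is a reformulation of $\mathcal C(\mu,L)$ of polynomial size.

## 3. Distributed Inexact ADMM Algorithm

Fix a $(T,b,D)$-protocol. The players never run it. Each player only uses the messages that it would send after the various words.

The idea is to make the minimizer of (1) carry a code vector of the transcript $v_t$ with amplitude $q^t$, for some $q<1$. Consecutive code vectors are joined by a link, owned by the player who speaks at that turn. Distinct code vectors are almost orthogonal. Hence the passage from one to the next is almost an isometry, however irregular the message rule may be. The factor $q$ makes it a contraction, and this allows the link to be convex.

**1- *Encoding Step:*** Set

$$
\varepsilon=\frac1{5T},\qquad q=\frac{(1-\varepsilon)^{3/2}}{1+\varepsilon}. \tag{3}
$$

Then $2^{-1/T}\le1-\frac52\varepsilon\le q\le1-\varepsilon$. Let $P$ be the least multiple of $N$ with $\theta:=q^P\le\varepsilon/1000$. We have $P=O(T\log T)$, and $\theta\ge\varepsilon/2000$ because $q^N\ge\frac12$.

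Let $\ell=(P+1)b$, and choose a prime $p\in[600\ell/\varepsilon^2,\,1200\ell/\varepsilon^2]$. Given a word $v$, take its last $P+1$ symbols, padding with zeros on the left if necessary. Use these $\ell$ bits as the coefficients of a polynomial $\pi_v$ over $\mathbb F_p$. Let $e(v)\in\mathbb R^{\mathbb F_p\times\mathbb F_p}$ equal $p^{-1/2}$ on the graph of $\pi_v$ and zero elsewhere. This is a unit vector, and

$$
0\le\langle e(v),e(v')\rangle\le\ell/p\le\theta\qquad\text{if }\pi_v\ne\pi_{v'}. \tag{4}
$$

Let $v^-$ be $v$ without its last symbol. Put $\eta(\emptyset)=0$, and otherwise let $\eta(v)$ be the projection of $(\xi(v)-\xi(v^-))/(3Dq^{|v|})$ onto the unit ball. The public code vector of $v$ is

$$
h(v)=(e(v),\,\theta\eta(v))\in\mathbb R^d,\qquad d=p^2+n.
$$

**2- *Convexification Step:*** For each $s\in\{0,\dots,P-1\}$, form the following tree. The children of the root are the words of length $s$. The children of a word are its extensions by $P$ symbols. Since $N$ divides $P$, player $i(s)$ speaks after every word $v$ of this tree. That player therefore knows

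$$
H(v)=\big(h(v),\,h(v\,a(v))\big)\in\mathbb R^{2d}.
$$

Each node $\tau$ has a center $o_\tau$ and a radius $r_\tau$. The root has center $0$ and radius $1$. For a child $v$ of $\tau$, set

$$
o_v=o_\tau+r_\tau H(v),\qquad r_v=\theta r_\tau .
$$

On $\mathbb R^d\times\mathbb R^d$ let $M=\operatorname{diag}(I,-(1-\varepsilon)I)$ and $Q(y)=\frac12\langle y,My\rangle$. For $t\ge0$ let $\chi(t)=\max\{\varepsilon t/5,\ 2t-5/\varepsilon\}$. Define

$$
\begin{aligned}
\Phi_\tau(y)&=Q(y)-Q(y-o_\tau)+r_\tau^2\,\chi\big(\|y-o_\tau\|/r_\tau\big),\\
\psi_s(y)&=\sup_\tau\Phi_\tau(y),
\end{aligned} \tag{5}
$$

where $\tau$ ranges over all nodes, including the root. The first two terms of $\Phi_\tau$ form the affine tangent to $Q$ at $o_\tau$. The function $\chi$ is convex, increasing and $2$-Lipschitz, with $\chi(0)=0$. Since $\|o_\tau\|\le\frac32$ and $r_\tau\le1$, the function $\psi_s$ is finite, convex and $4$-Lipschitz.

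**3- *Coupling Step:*** Let $m=Pd$ and $z=(z_1,\dots,z_P)$ with $z_s\in\mathbb R^d$. Write $z_0:=h(\emptyset)+z_P$. Link $s$ is

$$
\begin{aligned}
g_s(z_s,z_{s+1})=\min_{u,u'}\Big\{&\frac{\varepsilon q^{2s}}{(1+\varepsilon)^2}\,\psi_s(u,u')
+\frac12\Big\|z_s-\frac{q^su}{1+\varepsilon}\Big\|^2\\
&+\frac12\Big\|z_{s+1}-\frac{q^{s+1}u'}{1-\varepsilon}\Big\|^2\Big\}.
\end{aligned} \tag{6}
$$

With $\alpha=\frac{\varepsilon}{1-\varepsilon}-\frac{\varepsilon}{1+\varepsilon}\ge2\varepsilon^2$, player $i$ forms

$$
\hat f_i(z)=\sum_{s:\,i(s)=i}g_s(z_s,z_{s+1})
+\frac1N\Big(\frac\alpha2\|z\|^2-\frac{\varepsilon}{1+\varepsilon}\langle h(\emptyset),z_P\rangle\Big). \tag{7}
$$

Let $Xz\in\mathbb R^n$ be $3D/\theta$ times the sum, over $s=1,\dots,P$, of the vectors formed by the last $n$ coordinates of $z_s$. The rows of $X$ are orthogonal and have length $\Lambda=3D\sqrt P/\theta$. Fix a public orthogonal matrix $\mathsf O$ whose first $n$ rows are $X/\Lambda$, and set

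$$
f_i(z)=\frac{\Lambda^2}{1+\alpha/N}\,\hat f_i\big(\mathsf O^\top z/\Lambda\big). \tag{8}
$$

No communication has been used so far.

**4- *Communication and Action Update Step:*** The players apply the inexact consensus ADMM of Chang et al. (2015) to (1), with proximal weight $2$ and any penalty $c>0$. Starting from $z^i(0)=w^i(0)=0$,

$$
\begin{aligned}
w^i(k)&=w^i(k-1)+c\sum_{j\in N_i}\big(z^i(k-1)-z^j(k-1)\big),\\
z^i(k)&=z^i(k-1)-\frac{\nabla f_i(z^i(k-1))+2w^i(k)-w^i(k-1)}{2+2c|N_i|}.
\end{aligned} \tag{9}
$$

Player $i$'s estimate $x^i(k)$ consists of the first $n$ coordinates of $z^i(k)$. Its action is block $i$ of $\Pi_\Omega x^i(k)$.

## 4. Convergence Proof

**Theorem 1.** A class $\mathcal C$ has a reformulation in the sense of Definition 2 if and only if it has a protocol in the sense of Definition 3. More precisely:

(a) For a $(T,b,D)$-protocol, the functions (8) form an $(m,K,B)$-reformulation with

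$$
K=13NT^2,\qquad B=O(DT^3),\qquad m=O(b^2T^7\log^3T+nT\log T).
$$

(b) An $(m,K,B)$-reformulation gives a $(T,b,D)$-protocol with

$$
T=\lceil3N\sqrt K\rceil,\qquad b=O(m\log(mK)),\qquad D=4K^{3/2}B.
$$

All implied constants are absolute.

*Proof of (a).* Fix $s$. For an infinite branch $\omega$ of its tree, let $o_\omega$ be the limit of the centers along $\omega$. The main point is that

$$
Mo_\omega\in\partial\psi_s(o_\omega)\qquad\text{for every branch }\omega. \tag{10}
$$

Let $E(v)$ be $H(v)$ with both $\eta$-parts replaced by zero. Then $\|E(v)\|=\sqrt2$, $Q(E(v))=\varepsilon/2$ and $\|H(v)-E(v)\|\le\sqrt2\,\theta$.

Let $v$ be a child of $\tau$. Let $\sigma$ be $v$, a descendant of $v$, or a branch through $v$, and put $\gamma=(o_\sigma-o_\tau)/r_\tau$. The levels below $v$ contribute at most $1.42\,\theta/(1-\theta)$ in norm to $\gamma$. Therefore

$$
\|\gamma-E(v)\|\le3\theta,\qquad 1\le\|\gamma\|\le\tfrac32,\qquad Q(\gamma)\ge\tfrac\varepsilon2-5\theta. \tag{11}
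$$

Two distinct children $v,v'$ of a node differ within their last $P$ symbols. Thus (4) applies both to $v,v'$ and to $v\,a(v),\,v'a(v')$. This gives

$$
\begin{aligned}
&4-4\theta\le\|E(v)-E(v')\|^2\le4,\\
&Q(E(v)-E(v'))\ge(1-\theta)-(1-\varepsilon)=\varepsilon-\theta .
\end{aligned} \tag{12}
$$

We claim that for every node $\tau$ and every branch $\omega$, the vector $\Delta=o_\omega-o_\tau$ satisfies

$$
\|\Delta\|\ge r_\tau,\qquad Q(\Delta)\ge\tfrac\varepsilon5\|\Delta\|^2. \tag{13}
$$

If $\tau$ lies on $\omega$, this follows from (11), because $\frac\varepsilon2-5\theta\ge\frac\varepsilon5\cdot\frac94$. Otherwise, let $\tau'$ be the last ancestor of $\tau$ on $\omega$, and let $v,v'$ be its children leading to $\omega$ and $\tau$. By (11), $\Delta/r_{\tau'}$ is within $6\theta$ of $E(v)-E(v')$. By (12), its norm lies in $[1.9,\,2.1]$, and

$$
Q(\Delta/r_{\tau'})\ge\varepsilon-\theta-12\theta-18\theta^2\ge\tfrac\varepsilon5(2.1)^2 .
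$$

Since $r_{\tau'}\ge r_\tau$, the claim follows.

For $t\ge1$ we have $\chi(t)\le\varepsilon t^2/5$. Hence (5) and (13) give $\Phi_\tau(o_\omega)\le Q(o_\omega)$ for all $\tau$, so $\psi_s(o_\omega)\le Q(o_\omega)$. On the other hand, letting $\tau$ descend along $\omega$ in (5) gives

$$
\psi_s(y)\ge Q(o_\omega)+\langle Mo_\omega,\,y-o_\omega\rangle\qquad\forall y .
$$

These two inequalities prove (10).

Now fix a game in $\mathcal C$ with transcripts $v_t$, and define

$$
\hat z_s=\sum_{j\ge0}q^{s+jP}h(v_{s+jP}),\qquad s=0,\dots,P. \tag{14}
$$

Note that $\hat z_0=h(\emptyset)+\hat z_P$, as the Coupling Step requires. We show that $\hat z=(\hat z_1,\dots,\hat z_P)$ minimizes $\sum_i\hat f_i$.

Let $\omega$ be the branch $v_s,v_{s+P},\dots$ of tree $s$, and write $o_\omega=(u,u')$. Then $\hat z_s=q^su$ and $\hat z_{s+1}=q^{s+1}u'$. At $\hat z$ and this pair $(u,u')$, the two vectors inside the norms in (6) are

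$$
\frac{\varepsilon}{1+\varepsilon}\,\hat z_s\qquad\text{and}\qquad-\frac{\varepsilon}{1-\varepsilon}\,\hat z_{s+1}. \tag{15}
$$

By (10), the objective of (6) has at $(u,u')$ the subgradient

$$
\frac{\varepsilon q^{2s}}{(1+\varepsilon)^2}\big(u,\,-(1-\varepsilon)u'\big)
+\Big(-\frac{\varepsilon q^{2s}}{(1+\varepsilon)^2}\,u,\ \frac{\varepsilon q^{2s+2}}{(1-\varepsilon)^2}\,u'\Big).
$$

This vanishes by (3), so $(u,u')$ attains the minimum.

After rescaling $u$ and $u'$, formula (6) is the Moreau envelope of a finite convex function. Therefore $g_s$ is convex, its gradient is $1$-Lipschitz, and its gradient at $(\hat z_s,\hat z_{s+1})$ is the pair (15).

Each block belongs to two links. For $1\le s<P$, the gradient of $\sum_i\hat f_i$ in block $s$ at $\hat z$ is

$$
\Big(\frac{\varepsilon}{1+\varepsilon}-\frac{\varepsilon}{1-\varepsilon}+\alpha\Big)\hat z_s=0 .
$$

In block $P$, link $0$ contributes the extra term $\frac{\varepsilon}{1+\varepsilon}h(\emptyset)$, which the linear term of (7) cancels. Hence $\hat z$ is the minimizer.

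By (2), $\|\xi(v_t)-\xi(v_{t-1})\|\le3D\,2^{-t/T}\le3Dq^t$. The projection that defines $\eta(v_t)$ is therefore inactive, and

$$
X\hat z=3D\sum_{t\ge1}q^t\eta(v_t)=\sum_{t\ge1}\big(\xi(v_t)-\xi(v_{t-1})\big)=x^* .
$$

The minimizer of (1) is $\Lambda\mathsf O\hat z$, and its first $n$ coordinates are $X\hat z=x^*$.

It remains to check the constants. Since $N\ge2$ divides $P$, the links of one player involve disjoint blocks. Thus $\hat f_i$ is $\alpha/N$-strongly convex with a $(1+\alpha/N)$-Lipschitz gradient, and $1+N/\alpha\le13NT^2$. By (14) and (15), $\|\hat z\|$ and $\|\nabla\hat f_i(\hat z)\|$ are $O(T)$, and hence so is $\|\nabla\hat f_i(0)\|$. As $\Lambda=O(DT^2)$, we get $B=O(DT^3)$. Finally, $m=P(p^2+n)$ and $p=O(bT^3\log T)$.

*Proof of (b).* We quantize successive differences of gradients, in the spirit of Tsitsiklis and Luo (1987). Let $f=\frac1N\sum_if_i$. Its minimizer satisfies $\|z^*\|\le KB$. Starting from $z(0)=y(0)=0$, consider

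$$
\begin{aligned}
z(k)&=y(k-1)-\nabla f(y(k-1))-e_k,\\
y(k)&=z(k)+\tfrac{\sqrt K-1}{\sqrt K+1}\big(z(k)-z(k-1)\big).
\end{aligned}
$$

For arbitrary errors $e_k$, Proposition 4 of Schmidt et al. (2011) and strong convexity give

$$
\|z(k)-z^*\|\le\sqrt{2K}\,\rho^k\|z^*\|+2K\sum_{j=1}^k\rho^{k-j}\|e_j\|,\qquad\rho=1-\tfrac1{2\sqrt K}.
$$

Put $r_k=3K^{3/2}B\,(1-\frac1{4\sqrt K})^k$. If $\|e_j\|\le r_j/(16K^{3/2})$ for all $j\le k$, then each of the two terms is at most $r_k/2$. In that case $\|z(k)-z^*\|\le r_k$ and $\|y(k)-z^*\|\le4r_k$.

The protocol maintains a public approximation of each player's gradient, initially zero. In iteration $k$, player $i$ announces the difference between $\nabla f_i(y(k-1))$ and its previous approximation, with accuracy $r_k/(16K^{3/2})$. For $k=1$ this difference has norm at most $B\le14r_1$. For $k\ge2$, by induction, its norm is at most

$$
\|y(k-1)-y(k-2)\|+r_{k-1}\le5r_{k-1}+4r_{k-2}\le14r_k .
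$$

So $O(m\log(mK))$ bits suffice, and the average of the new approximations has the required error. An iteration takes $N$ turns. Taking $\xi$ to be the first $n$ coordinates of the latest $z(k)$ gives (2). ∎

**Theorem 2.** The class $\mathcal C(\mu,L)$, with $x^*$ the NE, has an $(m,K,B)$-reformulation with

$$
K=O\big(N^3n^4\log^2(2\kappa)\big)
$$

and with $m$ and $B/R$ polynomial in $n$ and $\log(2\kappa)$. Under Assumptions 1–3, for every $c>0$, all estimates $x^i(k)$ generated by (9) converge linearly to the NE. For $c=1$, they reach accuracy $\delta$ within $\operatorname{poly}(n,\log(2\kappa))\cdot\log(2+R/\delta)$ iterations.

*Proof.* We build a protocol from the ellipsoid method, whose use for contractions is studied by Huang et al. (1999). Put $\nu=1/(2\kappa^2)$, and for $y\in\mathbb R^n$ let

$$
G(y)=y-\Pi_\Omega\Big[\Pi_\Omega y-\frac{\mu}{L^2}F(\Pi_\Omega y)\Big].
$$

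Player $i$ can compute block $i$ of $G(y)$. The map $y\mapsto y-G(y)$ fixes $x^*$ and has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le1-\nu$. Writing $t=\|y-x^*\|$, we obtain

$$
\langle G(y),y-x^*\rangle\ge\nu t^2,\qquad\nu t\le\|G(y)\|\le2t. \tag{16}
$$

The protocol proceeds in epochs. An epoch starts with a public pair $(\xi,r)$ such that $\|\xi-x^*\|\le r$, initially $(0,R)$. It runs the ellipsoid method from the ball of radius $2r$ about $\xi$. Let $y$ be the current center.

- If $\|y-\xi\|>2r$, cut with the public vector $\hat G=y-\xi$.
- Otherwise $\|G(y)\|\le6r$, and the players announce the blocks of a vector $\hat G$ with $\|\hat G-G(y)\|\le\nu^2r/20$. If $\|\hat G\|\le\nu r/4$, stop. If not, cut with $\hat G$.

A cut keeps the half-space $\{x:\langle\hat G,y-x\rangle\ge0\}$. At a stop, (16) gives $t\le r/2$.

Every cut keeps the ball of radius $\nu^2r/50$ about $x^*$. For the first kind of cut, this holds because that ball lies in the initial one. For the second kind, $2t\ge\|G(y)\|\ge\nu r/5$, so $\|\hat G-G(y)\|\le\nu t/2$. Hence $\langle\hat G,y-x^*\rangle\ge\nu t^2/2$ and $\|\hat G\|\le5t/2$. The cut thus keeps all points within $\nu t/5\ge\nu^2r/50$ of $x^*$.

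Each cut multiplies the volume of the ellipsoid by at most $\exp(-1/(2n+2))$. So there are at most $2n(n+1)\ln(100/\nu^2)$ cuts before a stop. Pad all epochs to a common length $T=O(Nn^2\log(2\kappa))$ divisible by $N$, and start the next epoch from $(y,r/2)$. On a word that produces no stop, use $(\xi,r/2)$ instead. The public estimate is the current $\xi$. This is a $(T,b,2R)$-protocol with $b=O(n\log(2n\kappa))$, and Theorem 1(a) gives the reformulation.

Convergence of (9) now follows by the usual argument for inexact ADMM (Chang et al., 2015), which we include for completeness. Let $\mathcal L$ and $\mathcal D$ be the Laplacian and degree matrices of $G_C$, acting blockwise. Let $\lambda_2$ be the smallest positive eigenvalue of $\mathcal L$, and put $W=2I+c(2\mathcal D-\mathcal L)\succeq2I$.

Stack the local variables as $\mathbf z,\mathbf w$, and the local gradients as $\nabla\mathbf f$. Let $\mathbf z^*$ consist of $N$ copies of the minimizer, and let $\mathbf w^*=-\nabla\mathbf f(\mathbf z^*)$. Both $\mathbf w^*$ and $\mathbf w(k)$ lie in the range of $\mathcal L$. Write

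$$
\mathbf e=\mathbf z(k-1)-\mathbf z^*,\quad\mathbf s=\mathbf z(k)-\mathbf z(k-1),\quad\mathbf d=\nabla\mathbf f(\mathbf z(k-1))-\nabla\mathbf f(\mathbf z^*).
$$

Then (9) gives

$$
\begin{aligned}
&\mathbf d+\mathbf w(k+1)-\mathbf w^*+W\mathbf s=0,\\
&\mathbf w(k+1)-\mathbf w(k)=c\mathcal L(\mathbf z(k)-\mathbf z^*).
\end{aligned} \tag{17}
$$

Let $U(k)=\|\mathbf z(k)-\mathbf z^*\|_W^2+\|\mathbf w(k+1)-\mathbf w^*\|^2_{(c\mathcal L)^\dagger}$. Take the inner product of the first equation in (17) with $2(\mathbf z(k)-\mathbf z^*)$, and use the second. Since $\langle\mathbf d,\mathbf e\rangle\ge\max\{\|\mathbf d\|^2,\|\mathbf e\|^2/K\}$, we get

$$
U(k-1)-U(k)\ge2\langle\mathbf d,\mathbf e+\mathbf s\rangle+2\|\mathbf s\|^2\ge\|\mathbf e\|^2/K+\|\mathbf s\|^2 .
$$

By (17) we also have $U(k)\le\Gamma(\|\mathbf e\|^2+\|\mathbf s\|^2)$, where $\Gamma=2\|W\|+2\|W\|^2/(c\lambda_2)$. Consequently,

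$$
U(k)\le\Big(1+\frac1{K\Gamma}\Big)^{-1}U(k-1). \tag{18}
$$

For $c=1$ we have $\|W\|\le2N$ and $\lambda_2\ge N^{-2}$. Hence $\Gamma=O(N^4)$ and $U(0)=O(N^3K^2B^2)$, which gives the iteration bound. ∎

**Remark 1.** Any other theorem about (1) with smooth strongly convex costs applies to the same functions. Examples include exact ADMM (Shi et al., 2014), gradient tracking over time-varying directed graphs (Nedić et al., 2017), and relaxed ADMM with random activations and packet losses (Bastianello et al., 2021).

**Remark 2.** Suppose Assumption 2 holds and $F$ is $L$-Lipschitz but only monotone. Let each player add $\delta\|x_i\|^2/(2R^2)$ to its cost. The new game satisfies Assumption 3 with $\kappa=1+LR^2/\delta$, and its NE is a $\delta$-NE of the original game. Theorem 2 then gives a reformulation for this $\delta$-NE, with $m$ and $K$ polynomial in $n$ and $\log(2+LR^2/\delta)$.

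**Remark 3.** Theorem 1 does not require monotonicity. For example, suppose the actions are scalar and the best-response map is a contraction in the maximum norm, with known modulus $\rho<1$. From a public profile with error at most $r$, each player announces its best-response increment with accuracy $(1-\rho)r/2$. After projection onto $\Omega$, the error is at most $(1+\rho)r/2$. These games therefore have an exact reformulation with $K=O(N^3/(1-\rho)^2)$.

## 5. Implementation of Algorithm

The supremum in (5) ranges over an infinite tree with exponential branching. We show that only a few nodes matter at any given point. We count operations on real numbers, including square roots and rounding, and we use two known results.

- *Weighted polynomial reconstruction* (Guruswami and Sudan, 1999). Given nonnegative integer weights $w$ on $\mathbb F_p\times\mathbb F_p$, one can list all polynomials $\pi$ of degree at most $\ell$ with $\sum_xw(x,\pi(x))>(\ell\sum w^2)^{1/2}$. The time is polynomial in $p$ and $\sum w$.
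- *Convex minimization* (Grötschel et al., 1988, Section 4.3). A convex Lipschitz function that can be evaluated to any requested precision can be minimized approximately over a ball. The number of operations, evaluations and requested digits is polynomial in the dimension and in the logarithms of the radius, the Lipschitz constant and the inverse accuracy.

**Theorem 3.** For the reformulation of Theorem 2, player $i$ can compute $\nabla f_i(z)$ within $\delta$ without communication. The number of operations, projections onto $\Omega$, and evaluations of $\nabla_iJ_i$ at points of $\Omega$ is polynomial in $n$, $\log(2\kappa)$, $\log(2+\|z\|/R)$ and $\log(2+R/\delta)$.

*Proof.* We first evaluate $\psi_s$ at a point $y$. Let $v$ be a child of $\tau$, and let $\sigma$ be $v$ or a descendant of $v$. Put $\zeta=(y-o_\tau)/r_\tau$, and let $\gamma$ be as in (11). Using $\chi(t)\le2t$, $r_\sigma\le\theta r_\tau$ and (11),

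$$
\begin{aligned}
\frac{\Phi_\sigma(y)-\Phi_\tau(y)}{r_\tau^2}
&\le\langle M\gamma,\zeta\rangle-Q(\gamma)+2\theta\|\zeta-\gamma\|-\chi(\|\zeta\|)\\
&\le\langle ME(v),\zeta\rangle+5\theta\|\zeta\|-\chi(\|\zeta\|).
\end{aligned} \tag{19}
$$

The last expression is at most $5/\varepsilon-\|\zeta\|/2$. It can be positive only if both

$$
\langle ME(v),\zeta\rangle>\tfrac\varepsilon6\|\zeta\|\qquad\text{and}\qquad\|y-o_\tau\|<10r_\tau/\varepsilon. \tag{20}
$$

Call $v$ *heavy* if the first condition holds, and call $\tau$ *near* if the second holds. By (11) and (12), the centers of two children of $\tau$ are at least $1.9\,r_\tau$ apart. Since $20\theta/\varepsilon\le0.02$, at most one child of $\tau$ is near.

Start at the root. Evaluate $\Phi$ at the current node and at its heavy children. If a heavy child is near, move to it and repeat. Otherwise stop.

By (20), the nodes in the subtree of a child that is not heavy do not exceed the value at the current node. Likewise, the descendants of a heavy child that is not near do not exceed the value at that child. If the search stops, the largest value found is therefore $\psi_s(y)$. After $j$ moves, (19) shows that the largest value found is within $5\theta^{2j}/\varepsilon$ of $\psi_s(y)$.

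Next we list the heavy children. There are none if $\zeta=0$. Otherwise let $u_1,u_2$ be the two $e$-parts of $M\zeta/\|\zeta\|$, each of norm at most $1$, and put $\lambda=\varepsilon/12$. A heavy child satisfies $\langle e(v),u_1\rangle>\lambda$ or $\langle e(v\,a(v)),u_2\rangle>\lambda$. For $u\in\{u_1,u_2\}$, define weights entrywise by

$$
w=\big\lfloor2\sqrt p\,\max\{u,0\}/\lambda\big\rfloor .
$$

A polynomial whose vector $e$ has inner product above $\lambda$ with $u$ collects weight more than $2p-p=p$. Also $\ell\sum w^2\le4\ell p/\lambda^2\le p^2$, by the choice of $p$. Weighted reconstruction therefore lists all such polynomials in polynomial time. Each determines at most one child of $\tau$, which is then tested directly.

The search needs $a(v)$ and $\xi(v)$ only on polynomially many words of polynomial length. They are found by replaying the ellipsoid updates recorded in $v$. Computing $a(v)$ also takes at most one evaluation of $\nabla_iJ_i$ and two projections.

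Finally, work in the coordinates of (7). The objective of (6) is $\theta^2/4$-strongly convex in $(u,u')$. Since $\psi_s$ is $4$-Lipschitz, its minimizer has norm $O((1+\|z\|)/\theta)$. Convex minimization therefore approximates this minimizer in polynomial time. The two vectors inside the norms in (6) give $\nabla g_s$, and (7) and (8) give $\nabla f_i$. ∎

> **Algorithm 1: Inexact ADMM on the reformulated game**
>
> 1. Each player computes the public parameters from $N,n,R,\mu,L$ and sets $z^i(0)=w^i(0)=0$.
> 2. For $k=1,2,\dots$, each player $i$:
>    - exchanges $z^i(k-1)$ with its neighbors;
>    - evaluates $\nabla f_i(z^i(k-1))$ as in Theorem 3;
>    - updates $w^i(k)$ and $z^i(k)$ by (9);
>    - plays block $i$ of $\Pi_\Omega x^i(k)$.

**Remark 4.** Gradient errors enter (9) linearly and keep $\mathbf w$ in the range of $\mathcal L$. They add at most a constant multiple of their norm to $\sqrt{U(k)}$. By (18), evaluating the gradients within $R\,2^{-k}$ at iteration $k$ preserves linear convergence.

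## 6. Limits of Reformulation

The minimizer (14) records how the players would behave far from the NE. Familiar auxiliary variables do not. At a solution, the copies of the actions, their moments, and the usual multipliers and gradient trackers are determined by the costs near the NE. We show that such variables cannot suffice, even if gradients of convex functions are replaced by arbitrary maximal monotone operators.

**Theorem 4.** Let $N\ge2$, $n_i=1$, $\Omega=[-1,1]^N$ and $L/\mu\ge9$. For no finite $m$ is there a rule that assigns to each $(i,J_i)$ a maximal monotone operator $A_i$ on $\mathbb R^m$ and has both of the following properties on $\mathcal C(\mu,L)$:

1. Every zero of $\sum_iA_i$ has the NE as its first $N$ coordinates.
2. One can select for each game a tuple $(z,w_1,\dots,w_N)$ with $w_i\in A_i(z)$ and $\sum_iw_i=0$, so that games with the same NE and the same costs in a neighborhood of it receive the same tuple.

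*Proof.* Suppose such a rule exists. By scaling the costs, we may assume $\mu=\frac15$ and $L\ge\frac95$. In all games below, each player $i\ge3$ has cost $x_i^2/2$, and the first two costs depend only on $(x_1,x_2)$.

For $k=1,\dots,m(N+1)+2$, put $t_k=10^{-k}$. Reference game $k$ has $J_i=\frac12(x_i-t_k)^2$ for $i=1,2$. Let $(z^k,w_1^k,\dots,w_N^k)$ be its selected tuple. The first coordinate of $z^k$ is $t_k>0$.

Given a set $S$ of indices, define a map $Y$ on part of the plane as follows. Put $Y(0)=0$. On the disc of radius $t_k/100$ about $(t_k,t_k)$, put $Y=(t_k,0)$ if $k\in S$, and $Y=(0,t_k)$ otherwise. Disc $k$ is at distance at least $1.26\,t_k$ from the origin and from all later discs, and the corresponding values of $Y$ differ by at most $1.005\,t_k$. Thus $Y$ is $\frac45$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb R^2$ with the same constant.

The map $F^S=I-Y$ is $\frac15$-strongly monotone and $\frac95$-Lipschitz, and it vanishes at $0$. Integrating $F^S_i$ in $x_i$ gives costs $J_1^S,J_2^S$ of a game in the class whose NE is $0$. Near each $(t_k,t_k)$, the cost $J_i^S$ differs from $\frac12(F_i^S)^2$ by a continuous function of the other player's action. The $t_k$ are distinct, so we can remove all these differences by adding to $J_i^S$ one continuous function of that action. Let $A_i^S$ be the operators assigned to the resulting game.

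For $k\in S$, consider the costs $J_1^S$ and $J_2^S-t_kx_2+t_k^2/2$. This game belongs to the class, and it agrees with reference game $k$ near their common NE. Hence

$$
w_1^k\in A_1^S(z^k)\quad\text{for }k\in S.
$$

By symmetry, $w_2^k\in A_2^S(z^k)$ for $k\notin S$. For $i\ge3$ we have $w_i^k\in A_i^S(z^k)$ for all $k$.

Take $S$ to be the full index set for player 1 and the empty set for player 2. Monotonicity gives $\langle w_i^k-w_i^l,z^k-z^l\rangle\ge0$ for all $i,k,l$. These numbers sum to zero over $i$, so all of them vanish. Consequently, for convex weights $\beta_k$ with averages $\bar z,\bar w_i$, and for any pair $(z,w)$,

$$
\langle\bar w_i-w,\,\bar z-z\rangle=\sum_k\beta_k\langle w_i^k-w,\,z^k-z\rangle .
$$

It follows that a maximal monotone graph containing some of the points $(z^k,w_i^k)$, for a fixed $i$, also contains their convex hull.

The tuples are $m(N+1)+2$ points of $\mathbb R^{m(N+1)}$. By Radon's theorem, there is a set $S$ such that the tuples indexed by $S$ and by its complement have a common convex combination $(\bar z,\bar w_1,\dots,\bar w_N)$. Then $\bar w_i\in A_i^S(\bar z)$ for every $i$, and $\sum_i\bar w_i=0$. By property 1, the first coordinate of $\bar z$ is $0$. But it is a convex combination of the positive numbers $t_k$, a contradiction. ∎

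**Remark 5.** The approximation in Remark 2 cannot be removed within Definition 2. On $[0,1]^2$, consider the monotone games $J_i=\frac12(x_1-x_2-a_i)^2$ with $a_1,a_2\in[0,\frac14]$. Every NE has $x_1=1$ if $a_1>a_2$, and $x_1\le\frac14$ if $a_1<a_2$. By Theorem 1(b), an exact reformulation would give accuracy $\frac14$ after a fixed number of bits. Two parameter pairs $(a,a)$ and $(a',a')$ with $a\ne a'$ would then share a transcript of that length. So would $(a,a')$ and $(a',a)$, whose equilibria are at least $\frac34$ apart, a contradiction.

## 7. Conclusions

NE seeking in strongly monotone Lipschitz games, with known constants and compact convex action sets, reduces exactly to smooth strongly convex distributed optimization. The reduction needs no communication and has polynomial size. It exists for any class of games that a deterministic bounded-message protocol solves at a uniform linear rate, and for no other class. In general, its solution must contain information about the costs away from the equilibrium.

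We do not claim a practical speed-up. The dimension is a polynomial of high degree, and on a fixed reliable graph it is cheaper to run the underlying protocol directly. The smallest possible dimension remains open.
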